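# Minimax deconvolution for finite moving averages

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation, at a point, of the marginal density of a finite moving average observed with i.i.d. errors. The errors are ordinary smooth of order $\beta>1/2$ and satisfy a local condition which holds for the Laplace and symmetric gamma laws. For first order moving averages with Lipschitz innovation densities, we prove that the mean square rate $n^{-4/(5+2\beta)}$ obtained by Kulik is minimax, even if the filter is known. For innovation densities in a sufficiently large weighted Sobolev ball of order $s>1/4$, we find the exact order of the minimax risk for almost every finite filter. It is the same as for independent observations with the same marginal law. The two rates agree for all $s>1/4$ if and only if the filter polynomial has no multiple with fewer terms whose coefficients are, up to sign, among its own. For some of the exceptional filters and large $s$, the parametric rate is attainable.

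## 1. Introduction

The theory of density deconvolution for dependent sequences consists mostly of upper bounds. For independent data the optimal rates were found by Carroll and Hall [3] and Fan [7]. The same rates are attained under mixing conditions; see Masry [10] and, for adaptive procedures, [2, 6]. Kulik [9] obtained them for short memory linear processes. These rates are optimal over a family of processes that contains the i.i.d. ones, but that does not make them optimal for a given dependence structure. Indeed, without measurement errors, the marginal density of an invertible moving average can be estimated root-$n$ consistently, as shown by Saavedra and Cao [13] and Schick and Wefelmeyer [14].

In this paper we observe $Y_1,\dots,Y_n$, where

$$Y_j=X_j+\epsilon_j,\qquad X_j=\sum_{k=0}^q c_kZ_{j-k}.\tag{1}$$

The sequences $\{Z_j\}$ and $\{\epsilon_j\}$ are i.i.d. and independent of each other. The error density $f_\epsilon$ is known and the innovation density $f_Z$ is not. The target is $f(x_0)$, where $f$ is the density of $X_1$.

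Suppose that $f_Z$ and $f_\epsilon$ are bounded and Lipschitz, that $f$ has a bounded continuous second derivative, and that the characteristic function $\phi_\epsilon$ decays like $|t|^{-\beta}$. Under standard further conditions, [9, Proposition 2.1] gives the rate $n^{-4/(5+2\beta)}$ for the mean square error of the deconvolution kernel estimator. That estimator ignores both the filter and the order of the observations. We ask how much can be gained by using them.

We answer this for errors that satisfy conditions (E1) and (E2) below. If two coefficients are nonzero, nothing can be gained in the minimax sense (Theorem 2.3). If $m\ge3$ coefficients are nonzero, faster rates are possible. For almost every filter, however, the optimal rate over Sobolev balls is reached by an estimator that uses only the marginal law (Proposition 2.1 and Theorem 2.2). Whether the dependence can help is decided by an algebraic property of $c(z)=\sum c_kz^k$ (Corollary 2.7). For smooth enough innovations it helps for $1+z+z^2$, while it never helps for $1+2z+z^2$. We are not aware of earlier matching lower bounds in model (1) with a fixed nontrivial filter.

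The main work is the lower bound. The likelihood does not factorize, and revealing the innovations gives away too much. We show that oscillations in the laws of fewer than $m$ innovations are practically invisible in the whole noisy series, unless $c$ has a sparse multiple of a special kind.

Several tools are borrowed. The second moment method for random alternatives is classical [8]. The sparsity level of our prior and the form of our threshold follow the work of Collier, Comminges and Tsybakov [5] on linear functionals over $\ell_q$ balls in the Gaussian sequence model. Thresholding of empirical characteristic functions appears in [1], and our random blocks use the splitting idea of [11]. A related problem, in which one observes i.i.d. variables $Z_j+\epsilon_j$ and estimates a convolution power of $f_Z$, is studied in [4].

## 2. Results

Assume $c_0c_q\ne0$, and put

$$I=\{k:c_k\neq0\},\qquad m=|I|\ge2,\qquad D=\{|c_k|:k\in I\}.$$

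Throughout, $\beta>1/2$ and $s>1/4$. We use two conditions on the errors.

**(E1)** $\inf_t(1+|t|)^\beta|\phi_\epsilon(t)|>0$.

**(E2)** There is a function $w$ with $0<w\le f_\epsilon$ and $w(x+y)\le Cw(x)$ for $|y|\le1$ such that, for every smooth compactly supported $\zeta$ and all real $t,y$,

$$\left|\int e^{\mathrm itx}\zeta(x-y)f_\epsilon(x)\,dx\right|\le C_\zeta\,w(y)(1+|t|)^{-\beta}.$$

Condition (E2) is a local form of ordinary smoothness, needed only for the lower bounds.

Let $\mathcal Z(s,L)$ be the class of densities $f_Z$ with $\mathrm EZ=0$, $\mathrm EZ^4\le L$ and

$$\int(1+t^2)^s\left(|\phi_Z(t)|^2+|\phi_Z'(t)|^2\right)dt\le L.$$

For a class $\mathcal C$ of innovation densities, write

$$R_n(\mathcal C)=\inf_{\tilde f}\sup_{f_Z\in\mathcal C}\mathrm E\big(\tilde f-f(x_0)\big)^2.$$

The estimator $\tilde f$ may depend on the filter, on $f_\epsilon$ and on $\mathcal C$. Let $R_n^{\rm ind}(\mathcal C)$ be the same quantity when the data are $n$ independent copies of $Y_1$. The rate in our results is

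$$r_n=\begin{cases}n^{-\frac{4ms+m-2}{4ms+m+4\beta}},&\beta(m-2)<2ms,\\[4pt] (\ln n/n)^{\frac{ms}{ms+\beta}},&\beta(m-2)\ge2ms.\end{cases}$$

For $m=2$ this is the classical deconvolution rate $n^{-2ms/(2ms+2\beta+1)}$ for smoothness $ms$. For $m\ge3$ it is polynomially faster.

To define the estimator, split the sample into two halves separated by $q$ unused observations. The halves are independent. Let $\hat\phi_1,\hat\phi_2$ be their empirical characteristic functions. For a bounded set $\mathcal S$ determined by the first half, put

$$\tilde f_{\mathcal S}=\operatorname{Re}\frac1{2\pi}\int_{\mathcal S}e^{-\mathrm itx_0}\frac{\hat\phi_2(t)}{\phi_\epsilon(t)}\,dt.$$

With a sufficiently large constant $\kappa=\kappa(q,\beta)\ge1$, let

$$\mathcal S(T)=[-T,T]\cup\{|t|>T:|\hat\phi_1(t)|>2\lambda_T(t)\},\qquad\lambda_T^2(t)=\frac{\kappa\ln(e|t|/T)}n.$$

Finally, set

$$T_0=n^{1/(2ms+m/2+2\beta)},\qquad T_1=(n/\ln n)^{1/(2ms+2\beta)}.$$

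**Proposition 2.1.** *Assume (E1). For every filter, the mean square error of $\tilde f_{\mathcal S(T_0)}$ is $O(r_n)$ uniformly over $\mathcal Z(s,L)$. The same holds for independent copies of $Y_1$.*

### *2.1. Regular filters*

Call the filter *exceptional* if, for some nonzero real polynomial $a$, the product $a(z)c(z)$ has fewer than $m$ nonzero coefficients and their absolute values all belong to $D$. Otherwise call it *regular*.

**Theorem 2.2.** *Assume (E1), (E2) and $L\ge L_0(c,s,x_0)$. Then $R_n^{\rm ind}(\mathcal Z(s,L))\asymp r_n$ for every filter. If the filter is regular, then also*

$$R_n(\mathcal Z(s,L))\asymp r_n.$$

Let $\mathcal L(L)$ be the class of centered densities supported in $[-L,L]$ with Lipschitz constant at most $L$. For these innovations $f''$ is continuous and bounded, so the smoothness assumptions of [9] on the process hold.

**Theorem 2.3.** *Assume (E1), (E2), $m=2$ and $L\ge L_0(c,x_0)$. Then*

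$$R_n(\mathcal L(L))\asymp n^{-4/(5+2\beta)}.$$

**Remark 2.4.** Every filter with $m=2$ is regular, since a nonzero multiple of $c$ cannot be a monomial. By Descartes' rule of signs, a filter with $m-1$ positive roots, or $m-1$ negative roots, counted with multiplicity, has no nonzero multiple with fewer than $m$ terms.

For each support $I$, Lebesgue almost every filter is regular. Indeed, having a nonzero multiple supported in a given set of $m-1$ exponents is a rank condition, which defines an algebraic subset of $\mathbb R^I$. This subset is proper, because some polynomial with support $I$ has $m-1$ distinct positive roots. There are countably many such subsets.

**Remark 2.5.** Conditions (E1) and (E2) hold for the symmetric gamma laws $\phi_\epsilon(t)=(1+\sigma^2t^2)^{-\beta/2}$, $\sigma>0$, which include the Laplace laws. Take $\sigma=1$. The density is positive and is smooth off the origin. It is of exact order $|x|^{\beta/2-1}e^{-|x|}$ at infinity, and its derivatives are at most of that order. Let $w$ be a small multiple of $(1+|x|)^{\beta/2-1}e^{-|x|}$. For large $|y|$, (E2) follows by integration by parts. For bounded $y$, the integral in (E2) is the convolution of $\phi_\epsilon$ with a rapidly decreasing function.

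### *2.2. Exceptional filters*

The simplest exceptional filter is $1+z+z^2$, which divides $1-z^3$.

**Theorem 2.6.** *Assume (E1). Let the filter be exceptional, and let $\ell$ be the number of nonzero coefficients of the polynomial $a$ in the definition. If $s\ge\beta\ell+m/8$, then $R_n(\mathcal Z(s,L))=O(n^{-\delta}r_n)$ for some $\delta>0$.*

Together with Theorem 2.2, this gives the following characterization.

**Corollary 2.7.** *Assume (E1) and (E2). The relation $R_n(\mathcal Z(s,L))\asymp R_n^{\rm ind}(\mathcal Z(s,L))$ holds for every $s>1/4$ and all sufficiently large $L$ if and only if the filter is regular.*

The improvement can go as far as the parametric rate.

**Proposition 2.8.** *Assume (E1). Let $c(z)=1-z+z^2-\dots-z^{m-1}$, where $m$ is even and $(m-2)s>2\beta+1$. Then $R_n(\mathcal Z(s,L))=O(1/n)$.*

For Laplace errors, $s=1$ and $m=8$, this filter has minimax risk $O(n^{-1})$. Almost every perturbation of its coefficients, however small, has minimax risk of order $n^{-19/24}$ for large $L$.

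**Remark 2.9.** We do not determine the exact rate for a general exceptional filter. Condition (E2) excludes one-sided errors. We also do not treat infinite filters, and in particular long range dependence. For such filters $f$ is infinitely differentiable under mild conditions; see [15].

## 3. Proofs

Constants $C,C'>0$ do not depend on $n$ or on the member of the class. A quantity is called *negligible* if it is $O(n^{-p})$ for every $p$, uniformly.

### 3.1. Upper bounds

For $t\ge0$ we have $|\phi_Z(t)|^2\le2\int_t^\infty|\phi_Z\phi_Z'|\le L(1+t^2)^{-s}$. Since $\phi_X(t)=\prod_{k\in I}\phi_Z(c_kt)$, this and Hölder's inequality give

$$|\phi_X(t)|\le C(1+|t|)^{-ms},\qquad\int(1+|t|)^{2s}|\phi_X(t)|^{2/m}dt\le C.\tag{2}$$

In particular, $f$ and the density $f_Y$ of $Y_1$ are uniformly bounded.

Given $\mathcal S$, the estimator $\tilde f_{\mathcal S}$ is an average of $q$-dependent variables. By Plancherel's identity, their second moments are at most $\|f_Y\|_\infty\int_{\mathcal S}|\phi_\epsilon|^{-2}$. The conditional bias is at most $\int_{\mathcal S^c}|\phi_X|$. Minkowski's inequality yields

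$$\mathrm E(\tilde f_{\mathcal S}-f(x_0))^2\le\frac Cn\int\frac{P(t\in\mathcal S)}{|\phi_\epsilon(t)|^2}dt+\left(\int|\phi_X(t)|P(t\notin\mathcal S)^{1/2}dt\right)^2.\tag{3}$$

Hoeffding's inequality, applied to each residue class modulo $q+1$, gives

$$P(|\hat\phi_1(t)-\phi_Y(t)|\ge x)\le C\exp(-nx^2/C).\tag{4}$$

*Proof of Proposition 2.1.* Let $T\ge1$, and write $\lambda=\lambda_T$ and $\mu(t)=\min\{|\phi_X(t)|,\lambda(t)|t|^\beta\}$. If $\kappa$ is large, (4) implies for $|t|>T$ that

$$P(t\in\mathcal S(T))\le1_{\{|\phi_Y(t)|>\lambda(t)\}}+C(T/|t|)^{2\beta+2}.$$

Where $|\phi_Y|>\lambda$ we have $n^{-1/2}/|\phi_\epsilon|\le\lambda/|\phi_\epsilon|\le C\mu$. Hence

$$\frac1n\int\frac{P(t\in\mathcal S(T))}{|\phi_\epsilon(t)|^2}dt\le\frac{CT^{2\beta+1}}n+C\int_{|t|>T}\mu^2.\tag{5}$$

Where $|\phi_Y|\le4\lambda$ we have $|\phi_X|\le C\mu$. Where $|\phi_Y|>4\lambda$, (4) gives $P(t\notin\mathcal S(T))\le C/(n|\phi_Y|^2)$. In both cases

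$$|\phi_X(t)|P(t\notin\mathcal S(T))^{1/2}\le C\mu(t)1_{\{|t|>T\}}.\tag{6}$$

For $T'\ge T$ put

$$\nu(t)=\min\{|t|^{-ms},\lambda(t)|t|^\beta\},\qquad\Theta(T')=\sup_{t\ge T'}t^{-2s}\nu(t)^{1-2/m}.$$

By (2), $\mu\le C|\phi_X|^{2/m}\nu^{1-2/m}$ and $\mu\le C\nu\le C|t|^{-2s}\nu^{1-2/m}$. Using (2) again,

$$\int_{|t|>T'}\mu\le C\Theta(T'),\qquad\int_{|t|>T'}\mu^2\le C\Theta^2(T').\tag{7}$$

Take $T=T'=T_0$. By (3) and (5)–(7), the risk is at most $C(T_0^{2\beta+1}/n+\Theta^2(T_0))$. Let $\gamma=2s-\beta(1-2/m)$. If $\gamma>0$, then

$$\Theta^2(T_0)\le CT_0^{-2\gamma}n^{-(m-2)/m}=CT_0^{2\beta+1}/n=Cr_n.$$

If $\gamma\le0$, use $\nu(t)\le t^{-ms}$ for $t\ge T_1$, and $\nu(t)\le Ct^\beta(\ln n/n)^{1/2}$ for $t\le T_1$. This gives $\Theta^2(T_0)\le CT_1^{-2ms}=Cr_n$. Comparing exponents shows that $T_0^{2\beta+1}/n=O(r_n)$ in this case too. The argument applies unchanged to independent copies. □

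*Proof of Theorem 2.6.* Let $e_1,\dots,e_{m'}$ be the nonzero coefficients of $ac$. Then $2\le m'<m$ and $\ell\ge2$, so $m\ge3$ and $\gamma>0$. Put $T=T_0$, $b=T^{-s-1/4}$ and $b_1=bT^{-1/8}$. Then

$$n^{-1/2}T^\beta=b^m,\qquad r_n^{1/2}=T^{1/2}b^m=T^{-2s}b^{m-2}.$$

For a small $\rho>0$, let $T_\pm=T^{1\pm\rho}$ and $\mathcal W=\{T_-<|t|\le T_+\}$.

The finitely dependent variables $\sum_la_lY_{j-l}$ have characteristic function $\Pi(t)\prod_l\phi_\epsilon(a_lt)$, where $\Pi(t)=\prod_i\phi_Z(e_it)$. Let $\hat\Pi$ be their empirical characteristic function on the first half of the sample, divided by $\prod_l\phi_\epsilon(a_lt)$. Since $nb_1^{2m'}\ge T^{2\beta+2s-m/4}\ge T^{2\beta+2\beta\ell}$, the analogue of (4) shows that

$$\sup_{t\in\mathcal W}P(|\hat\Pi(t)-\Pi(t)|\ge b_1^{m'})\quad\text{is negligible if }\rho<1/\ell.\tag{8}$$

We use $\tilde f_{\mathcal S}$ with

$$\mathcal S=\mathcal S(T_-)\cup\{t\in\mathcal W:|\hat\Pi(t)|>2b_1^{m'}\},$$

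and apply (5)–(7) with $\lambda=\lambda_{T_-}$. Outside $\mathcal W$ the contributions to (3) are bounded by multiples of

$$T_-^{2\beta+1}/n=r_nT^{-(2\beta+1)\rho}\quad\text{and}\quad\Theta^2(T_+)\le Cr_nT^{-2\gamma\rho}\ln n.$$

Write $\lesssim$ for an inequality up to a factor $CT^{C'\rho}$, where $C'$ does not depend on $\rho$. On $\mathcal W$ we have $\lambda(t)|t|^\beta\lesssim b^m$. Also, any geometric mean of functions $|\phi_Z(dt)|^2$, $d\in D$, has integral $\lesssim T^{-2s}$ over $\mathcal W$. Therefore

$$\int_{\mathcal W}\mu^2\lesssim T^{-2s}b^{2m-2}=r_nT^{-1/2}.$$

The set $\{t\in\mathcal W:|\Pi(t)|>b_1^{m'}\}$ has measure $\lesssim T^{-2s}b_1^{-2}=T^{3/4}$. By (8), the added frequencies contribute $\lesssim r_nT^{-1/4}$ to the first term of (3).

It remains to bound the bias integral over $\mathcal W$. By (8), the part where $|\Pi|>3b_1^{m'}$ is negligible. On the remaining part $\mathcal W'$, some factor of $\Pi(t)$ has modulus at most $3b_1$. Since every $|e_i|$ lies in $D$, the same is true of some factor of $\phi_X(t)$. From $\mu\le|\phi_X|^{2/(m-1)}(\lambda|t|^\beta)^{(m-3)/(m-1)}$ we get

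$$\int_{\mathcal W'}\mu\lesssim b_1^{2/(m-1)}\,T^{-2s}\,b^{m(m-3)/(m-1)}=r_n^{1/2}T^{-1/(4(m-1))}.$$

For small $\rho$, every contribution to (3) is polynomially smaller than $r_n$. □

*Proof of Proposition 2.8.* Here $\phi_X=\Pi^{m/2}$ with $\Pi=|\phi_Z|^2$. The variables $Y_j+Y_{j-1}=Z_j-Z_{j-m}+\epsilon_j+\epsilon_{j-1}$ have characteristic function $\Pi\phi_\epsilon^2$. Divide their empirical characteristic function by $\phi_\epsilon^2$, take the real part and project it onto $[0,L(1+t^2)^{-s}]$. The resulting $\hat\Pi$ satisfies

$$\left(\mathrm E|\hat\Pi^{m/2}(t)-\Pi^{m/2}(t)|^2\right)^{1/2}\le Cn^{-1/2}(1+|t|)^{2\beta-(m-2)s}.$$

This is integrable in $t$. By Minkowski's inequality, $(2\pi)^{-1}\int\cos(tx_0)\hat\Pi^{m/2}(t)dt$ has risk $O(1/n)$. □

### 3.2. Lower bounds

Fix an even, smooth, compactly supported density $f_0$ whose associated marginal density $f_{X,0}$ is positive at $x_0$. Its characteristic function $\phi_0$ is real, even and rapidly decreasing. We write $\mathrm E_0$ for expectation when $f_Z=f_0$.

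Let $T$, $b$ and a positive integer $N$ depend on $n$ in such a way that, for a fixed $\vartheta>0$ and large $n$,

$$n^\vartheta\le T\le n,\qquad b\ge n^{-1},\qquad bN\le n^{-\vartheta}.\tag{9}$$

Choose $\eta\in(0,1)$ so small that the intervals $[d,(1+\eta)d]$, $d\in D$, are disjoint and, for a regular filter, Lemma C applies. Choose $\Delta\ge1$ with $\Delta x_0\in2\pi\mathbb Z$ so large that Lemma A applies. Define

$$\mathcal U=\Delta\mathbb Z\cap[T,(1+\eta)T],\qquad\Omega(A)=\{\pm du:d\in D,\ u\in A\}\quad(A\subset\mathcal U).$$

Each element of $\Omega=\Omega(\mathcal U)$ has a unique representation $\pm du$. Since $\Omega\subset\bigcup_{d\in D}d\Delta\mathbb Z$,

$$\sup_\tau\sum_{\omega\in\Omega}\big(|\phi_0(\tau+\omega)|+|\phi_0'(\tau+\omega)|\big)\le C,\tag{10}$$

with $C$ independent of $\eta$ and $\Delta$.

Fix signs $\sigma_u=\pm1$ with $\sigma_u^m=1$, and give $\omega=\pm du$ the sign $\sigma(\omega)=\sigma_u$. For $|A|=N$ put

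$$h_A(z)=b\sum_{\omega\in\Omega(A)}\sigma(\omega)e^{\mathrm i\omega z},\qquad\alpha_A=\int h_Af_0,\qquad f_A=f_0(1+h_A-\alpha_A).$$

The function $h_A$ is real and even, $\|h_A\|_\infty\le2mn^{-\vartheta}$, and $\alpha_A$ is negligible. Thus $f_A$ is a centered density for large $n$.

**Lemma 3.1.** *Assume (E2) and (9). Suppose that either the filter is regular or the data are independent copies of $Y_1$. Let $A$ be a random $N$-element subset of $\mathcal U$, and $A'$ an independent copy. There is a constant $C_*$, depending on $T,b,N$ only through $\vartheta$, with the following property. If*

$$\mathrm E\exp\left(C_*nb^{2m}T^{-2\beta}|A\cap A'|\right)\le3/2\tag{11}$$

*and $n$ is large, then the law of the data under $f_0$ and the mixture of their laws under $f_A$ are at total variation distance at most $3/4$.*

*Proof.* Consider first a regular filter. Take $K$ from Lemma C and an integer $M\ge\max\{m,3/\vartheta\}$.

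*Step 1: independent blocks.* Let $g_A=2(h_A-\alpha_A)$. Mark each integer independently with probability $1/2$. Draw $Z_i$ from $f_0(1+g_A)$ if $i$ is marked and from $f_0$ otherwise. This produces innovations with density $f_A$. Under the null hypothesis use the same marks and draw every $Z_i$ from $f_0$.

Divide $\mathbb Z$ into consecutive cells of length $2K+q$. Reveal all marks and, in each cell without marks, the $q$ central innovations. The law of the revealed data is the same under all hypotheses. A *block* is a maximal interval $B=[i_1,i_2]$ of unrevealed sites. Every marked $i\in B$ satisfies $[i-K,i+K]\subset B$. With $c_k=0$ for $k\notin I$, put

$$W_B=\Big(\sum_{i\in B}c_{j-i}Z_i+\epsilon_j\Big)_{i_1\le j\le i_2+q}.$$

The intervals $[i_1,i_2+q]$ partition $\mathbb Z$. We keep the at most $n$ blocks whose intervals meet $[1,n]$. The sample is a function of their vectors $W_B$ and of the revealed data. Given the marks and $A$, these vectors are independent of each other and of the revealed innovations.

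The length of the block attached to a given $j$ has a geometric tail, uniformly in $j$. So, with probability at least $3/4$,

$$\max_B|B|\le\ln^2n,\qquad\sum_B|B|^{2M}\le Cn.\tag{12}$$

Fix marks satisfying (12). Total variation is at most $\frac12\sqrt{\chi^2}$, so it suffices to show that the chi-square divergence of the mixture law of $(W_B)_B$ from its null law is at most $1$.

*Step 2: expansion of the likelihood.* The likelihood ratio of $W_B$ is

$$\Lambda_{A,B}=1+\sum_{S\ne\emptyset}\mathrm E_0\Big[\prod_{i\in S}g_A(Z_i)\,\Big|\,W_B\Big],$$

where $S$ runs over sets of marked sites in $B$. The terms with $|S|>M$ sum to at most $\sum_{r>M}(Cn^{-\vartheta}\ln^2n)^r=O(n^{-2})$ in absolute value. Replacing $g_A$ by $2h_A$ in the other terms causes a negligible error.

Let $U\subset B$ and $U+I\subset J\subset[i_1,i_2+q]$, and put $\Gamma=(c_{j-i})_{j\in J,i\in U}$. Then $W_B$ is a function of $\Gamma Z_U+\epsilon_J$ and of variables independent of $(Z_U,\epsilon_J)$. By Jensen's inequality,

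$$\|\mathrm E_0[H(Z_U)\mid W_B]\|_2\le\|\mathrm E_0[H(Z_U)\mid\Gamma Z_U+\epsilon_J]\|_2=:\|H\|_\Gamma.\tag{13}$$

For $|S|<m$ take $U=S+[-K,K]$ and $J=U+[0,q]$. By Lemma C, each such term has norm $O(n^{-3})$, and there are at most $(\ln n)^{2m}$ of them. Hence $\|\Lambda_{A,B}-1-V_{A,B}\|_2=O(n^{-2})$, where

$$V_{A,B}=\sum_{m\le|S|\le M}\mathrm E_0\Big[\prod_{i\in S}2h_A(Z_i)\,\Big|\,W_B\Big].$$

Also $|V_{A,B}|\le1$ for large $n$, and $\mathrm E_0\Lambda_{A,B}=1$. Regard $V_A=(V_{A,B})_B$ as an element of the direct sum of the $L_2$ spaces of the blocks. Using $1+x\le e^x$,

$$1+\chi^2=\mathrm E\prod_B\mathrm E_0[\Lambda_{A,B}\Lambda_{A',B}]\le(1+o(1))\,\mathrm E\exp\langle V_A,V_{A'}\rangle.\tag{14}$$

*Step 3: reduction to the overlap.* For $m\le|S|\le M$, use (13) with $U=S$ and $J=S+I$, and let $v_S(\omega)$, $\omega\in\Omega^S$, be the weights of Lemma D. Only finitely many matrices occur, so the constants are uniform. On arrays $\xi=(\xi(S,\omega))$ consider the Hilbert norm

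$$\|\xi\|_*^2=\sum_B|B|^M\sum_{S\subset B}\sum_{\omega\in\Omega^S}|\xi(S,\omega)|^2v_S(\omega).$$

A block contains at most $|B|^M$ of the sets $S$. By the Cauchy–Schwarz inequality and Lemma D, the linear map

$$\xi\longmapsto\Big(\sum_{S\subset B}\mathrm E_0\Big[\sum_\omega\xi(S,\omega)e^{\mathrm i\langle\omega,Z_S\rangle}\,\Big|\,W_B\Big]\Big)_B$$

is a contraction. It sends the array $\xi_A(S,\omega)=(2b)^{|S|}\prod_i\sigma(\omega_i)1_{\{\omega\in\Omega(A)^S\}}$ to $V_A$. Tensor powers of a contraction are contractions, so for each $r\ge1$

$$\mathrm E\langle V_A,V_{A'}\rangle^r=\|\mathrm EV_A^{\otimes r}\|^2\le\|\mathrm E\xi_A^{\otimes r}\|_*^2=\mathrm E\langle\xi_A,\xi_{A'}\rangle_*^r.$$

Summing the exponential series, we may replace $\langle V_A,V_{A'}\rangle$ by $\langle\xi_A,\xi_{A'}\rangle_*$ in (14). Since $\Omega(A)\cap\Omega(A')=\Omega(A\cap A')$ and $2b\le1$, Lemma D and (12) give

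$$\langle\xi_A,\xi_{A'}\rangle_*\le C\sum_B|B|^{2M}(2b)^{2m}T^{-2\beta}|A\cap A'|\le C_*nb^{2m}T^{-2\beta}|A\cap A'|.$$

By (11), $\chi^2\le1/2+o(1)$, as required.

For independent copies no marks are needed. Each observation is a block with $m$ innovations, $\Gamma$ is the single row $(c_k)_{k\in I}$, and $g_A=h_A-\alpha_A$. If $\emptyset\ne S\subsetneq I$, each product in Lemma B contains a factor $\phi_0(c_kt)\phi_0(\omega_{k'}+c_{k'}t)$ with $k\notin S$ and $k'\in S$. This is negligible uniformly in $t$. The term $S=I$ is handled by Step 3. □

*Proof of Theorem 2.2.* The upper bounds follow from Proposition 2.1. For the lower bounds take $b=\delta T^{-s}N^{-1/2}$ with a small constant $\delta\in(0,1]$. By Lemma A, $f_0$ and all $f_A$ belong to $\mathcal Z(s,L_0)$, and passing from $f_0$ to $f_A$ increases the target by at least $\theta=f_{X,0}(x_0)b^mN$.

Suppose (11) holds. The test which rejects when $\tilde f>f_{X,0}(x_0)+\theta/2$ then has error probabilities summing to at least $1/4$. Therefore

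$$\text{the minimax risk is at least }\theta^2/32=C'b^{2m}N^2.\tag{15}$$

We take all $\sigma_u=1$ and use two priors.

If $\beta(m-2)<2ms$, let $T=T_0$ and $N=\lfloor|\mathcal U|^{1/2}\rfloor\asymp T^{1/2}$. Since $s>1/4$, condition (9) holds with $\vartheta$ depending only on $m,s,\beta$. Fix $N$ disjoint groups of $N$ points of $\mathcal U$. Form $A$ by choosing one point from each group, uniformly and independently. Then $|A\cap A'|$ is binomial with parameters $N$ and $1/N$, so $\mathrm Ee^{x|A\cap A'|}\le\exp(e^x-1)$. As $nb^{2m}T^{-2\beta}\le C\delta^{2m}$, condition (11) holds for small $\delta$. Finally, $b^{2m}N^2\asymp T_0^{1-2ms-m/2}=r_n$.

If $\beta(m-2)\ge2ms$, let $T=T_1$ and $N=1$, and let $A$ consist of one uniform point of $\mathcal U$. Again (9) holds. The left side of (11) is at most $1+n^{C_*\delta^{2m}}/|\mathcal U|$, which tends to $1$ for small $\delta$. Here $b^{2m}N^2\asymp T_1^{-2ms}=r_n$. □

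*Proof of Theorem 2.3.* We have $\mathcal L(L)\subset\mathcal Z(1,L')$ for some $L'$, so Proposition 2.1 gives the upper bound.

For the lower bound take $T=n^{1/(5+2\beta)}$. Let $A$ be a fixed set of $N\ge|\mathcal U|/2$ consecutive points of $\mathcal U$, where $N$ is a power of two. Since $m=2$, the filter is regular and arbitrary signs are allowed. The Rudin–Shapiro signs [12] satisfy

$$\sup_z\Big|\sum_{u\in A}\sigma_ue^{\mathrm iuz}\Big|\le\sqrt{2N}.$$

Put $b=\delta T^{-1}N^{-1/2}$, so that (9) holds. Bernstein's inequality for trigonometric polynomials gives $\|h_A'\|_\infty\le C\delta$. Thus $f_0,f_A\in\mathcal L(L_0)$. Since $nb^4T^{-2\beta}N\le C\delta^4$, condition (11) holds for small $\delta$. The bound (15) is of order $b^4N^2\asymp T^{-4}=n^{-4/(5+2\beta)}$. □

## Appendix A

Let $f_{X,A}$ be the marginal density when $f_Z=f_A$.

**Lemma A.** *Assume (9) and let $n$ be large. If $b^2NT^{2s}\le1$, then $f_A\in\mathcal Z(s,L_0)$ for some $L_0=L_0(c,s,x_0)$. If $\Delta$ is a sufficiently large constant, then*

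$$f_{X,A}(x_0)-f_{X,0}(x_0)\ge f_{X,0}(x_0)\,b^mN.$$

*Proof.* The characteristic function of $f_A$ is $(1-\alpha_A)\phi_0+b\Phi$, where $\Phi(t)=\sum_{\omega\in\Omega(A)}\sigma(\omega)\phi_0(t-\omega)$. By (10),

$$\int(1+t^2)^s|\Phi(t)|^2dt\le C\sum_{\omega\in\Omega(A)}\int(1+t^2)^s|\phi_0(t-\omega)|dt\le CNT^{2s}.$$

The same holds for $\Phi'$. Since $f_A$ is even and has fixed compact support, the first claim follows.

Expand the product defining the characteristic function of $f_{X,A}$. Terms containing both $\phi_0$ and $\Phi$ have negligible $L_1$ norm. Up to a negligible error, the difference in the second claim is therefore

$$\frac{b^m}\pi\int_0^\infty\cos(tx_0)\prod_{k\in I}\Phi(|c_k|t)\,dt.$$

The part $t<T-\sqrt T$ is negligible because of the factor with the smallest $|c_k|$. The part $t>(1+\eta)T+\sqrt T$ is negligible because of the factor with the largest $|c_k|$. In between, disjointness of the intervals $[d,(1+\eta)d]$ shows that only the frequencies $|c_k|u$ matter in the $k$th factor. Up to a negligible error we obtain

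$$\frac{b^m}\pi\int_{\mathbb R}\cos(tx_0)\prod_{k\in I}\Big(\sum_{u\in A}\sigma_u\phi_0(c_k(t-u))\Big)dt.$$

Since $\sigma_u^m=1$ and $ux_0\in2\pi\mathbb Z$, the terms with the same $u$ in all factors sum to $2b^mNf_{X,0}(x_0)$. For any other tuple $(u_k)$ the integral is at most $C(\max u_k-\min u_k)^{-m}$ in absolute value. These tuples contribute at most

$$Cb^mN\sum_{v\in\mathbb Z^{m-1}\setminus\{0\}}(\Delta|v|_\infty)^{-m}\le Cb^mN\Delta^{-m}.$$

The claim follows for large $\Delta$, because $b\ge n^{-1}$. □

## Appendix B

Let $\Gamma$ be a real matrix with rows indexed by $J$ and columns by $U$, and let $\|H\|_\Gamma$ be as in (13). Since $\beta>1/2$, the measure $Q(dt)=\prod_{j\in J}(1+|t_j|)^{-2\beta}dt$ on $\mathbb R^J$ is finite. Condition (E2) is assumed throughout.

**Lemma B.** *For every finite sum $H(z)=\sum_\omega\xi_\omega e^{\mathrm i\langle\omega,z\rangle}$ on $\mathbb R^U$,*

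$$\|H\|_\Gamma^2\le C_\Gamma\int\Big|\sum_\omega\xi_\omega\prod_{i\in U}\phi_0\big(\omega_i+(\Gamma^\top t)_i\big)\Big|^2Q(dt).$$

*Proof.* Put

$$p_H(y)=\int H(z)\prod_{i\in U}f_0(z_i)\prod_{j\in J}f_\epsilon(y_j-(\Gamma z)_j)\,dz.$$

Then $\|H\|_\Gamma^2=\int|p_H|^2/p_1$. Let $l\in\mathbb Z^J$ and $y\in l+[0,1)^J$. As $f_0$ has compact support, the argument of the $j$th error density stays within a fixed distance $R$ of $l_j$. Hence $p_1(y)\ge C^{-1}\prod_jw(l_j)$.

Choose a smooth compactly supported $\zeta$ equal to $1$ on $[-R,R]$. On this cube, $p_H$ does not change if the $j$th error density is replaced by $\zeta(\cdot-l_j)f_\epsilon$. Apply Plancherel's identity to the modified function. By (E2), the integral of $|p_H|^2$ over the cube is at most $C\prod_jw^2(l_j)$ times the integral in the statement. Divide by the lower bound for $p_1$ and sum over $l$, using $\sum_{k\in\mathbb Z}w(k)\le C\int f_\epsilon$. □

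**Lemma C.** *Let the filter be regular and assume (9). There is an integer $K\ge1$ such that the following holds for all sufficiently small $\eta$. If $S\subset\mathbb Z$, $1\le|S|<m$, $U=S+[-K,K]$, $J=U+[0,q]$ and $\Gamma=(c_{j-i})_{j\in J,i\in U}$, then*

$$\Big\|\prod_{i\in S}h_A(z_i)\Big\|_\Gamma\le Cn^{-3}.$$

*Proof.* Take an integer $p\ge2$ with $\vartheta p(\beta-1/2)\ge6$, and let $K=pq$. Define two subsets of $\mathbb R^U$:

$$\mathcal E=\{\Gamma^\top t:\ t\text{ has fewer than }p\text{ nonzero coordinates}\},$$

$$\mathcal D=\{v:\ |v_i|\in D\text{ for }i\in S,\ v_i=0\text{ for }i\notin S\}.$$

We claim that they are disjoint. Suppose that $\Gamma^\top t\in\mathcal D$, where $t$ has fewer than $p$ nonzero coordinates. Extend $t$ by zero to $\mathbb Z$ and put $\tau_i=\sum_kc_kt_{i+k}$. Then $\tau=\Gamma^\top t$ on $U$. Split the support of $t$ into clusters by cutting wherever consecutive points differ by more than $q$. Each interval $[i,i+q]$ meets at most one cluster.

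Pick $i_0\in S$. Since $\tau_{i_0}\ne0$, some cluster meets $[i_0,i_0+q]$. Let $t'$ be the restriction of $t$ to this cluster, and put $\tau_i'=\sum_kc_kt'_{i+k}$. Then $\tau'_i\in\{0,\tau_i\}$ for every $i$, and $\tau'_{i_0}\ne0$. The cluster has diameter at most $(p-2)q$, so $\tau'$ is supported in $[i_0-K,i_0+K]\subset U$. Thus

$$\sum_i\tau_i'z^{-i}=c(z)\sum_jt_j'z^{-j}$$

is nonzero and has at most $|S|<m$ terms, whose coefficients have absolute values in $D$. After multiplication by a power of $z$, this contradicts regularity.

The set $\mathcal E$ is a finite union of subspaces and $\mathcal D$ is finite. Up to relabelling, only finitely many pairs $(\Gamma,S)$ occur. So the distance between $\mathcal E$ and $\mathcal D$ in the maximum norm is at least some $\eta_1>0$, independent of $S$. We require $\eta\max D\le\eta_1/2$.

The product $\prod_{i\in S}h_A(z_i)$ is a combination of exponentials whose coefficients have absolute sum at most $1$ for large $n$. It is therefore enough to treat one exponential, with $\omega_i\in\Omega$ on $S$ and $\omega_i=0$ elsewhere. The vector $-\omega/T$ lies within $\eta_1/2$ of $\mathcal D$.

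If fewer than $p$ coordinates of $t$ exceed $\sqrt T$ in absolute value, then $\Gamma^\top t/T$ lies within $O(T^{-1/2})$ of $\mathcal E$. Hence $|\omega+\Gamma^\top t|_\infty\ge\eta_1T/4$ for large $n$, and the integrand in Lemma B is negligible. The remaining $t$ form a set of $Q$-measure at most $CT^{-p(\beta-1/2)}\le Cn^{-6}$, on which the integrand is at most $1$. □

**Lemma D.** *Suppose that $\Gamma$ has no zero row. There are weights $v_U(\omega)>0$, $\omega\in\Omega^U$, such that for all coefficients $\xi_\omega$ and all $A\subset\mathcal U$,*

$$\Big\|\sum_{\omega\in\Omega^U}\xi_\omega e^{\mathrm i\langle\omega,z\rangle}\Big\|_\Gamma^2\le\sum_{\omega\in\Omega^U}|\xi_\omega|^2v_U(\omega),\qquad\sum_{\omega\in\Omega(A)^U}v_U(\omega)\le C_\Gamma|A|T^{-2\beta}.$$

*Proof.* By Lemma B, the Cauchy–Schwarz inequality and (10), the first bound holds with

$$v_U(\omega)=C_\Gamma\int\prod_{i\in U}\big|\phi_0(\omega_i+(\Gamma^\top t)_i)\big|\,Q(dt).$$

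Let $F(\tau)=\sum_{\omega\in\Omega(A)}|\phi_0(\omega+\tau)|$. Then $F\le C$ and $\int F\le C|A|$. We have to bound $\int\prod_iF((\Gamma^\top t)_i)\,Q(dt)$.

Choose $\eta_2>0$ so that $|t|_\infty\le\eta_2T$ implies $|\Gamma^\top t|_\infty\le T\min D/2$. In that region each factor is at most $C|A|T^{-2\beta}$, by the rapid decay of $\phi_0$. We use this for one factor and bound the others by $C$.

In the region $|t_j|>\eta_2T$, choose $i$ with $\Gamma_{ji}\ne0$. Bound $(1+|t_j|)^{-2\beta}$ by $CT^{-2\beta}$, and bound all factors $F$ except the $i$th by $C$. Integrating the $i$th factor in $t_j$ gives at most $C|A|$, and the weights of the other coordinates are integrable. Summing over $j\in J$ completes the proof. □

## References

[1] Ammous, S., Dedecker, J. and Duval, C. (2023). Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572.

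[2] Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* **15**, 69–98.

[3] Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83**, 1184–1186.

[4] Chesneau, C., Comte, F., Mabon, G. and Navarro, F. (2015). Estimation of convolution in the model with noise. *J. Nonparametr. Stat.* **27**, 286–315.

[5] Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

[6] Comte, F., Dedecker, J. and Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.* **17**, 87–112.

[7] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19**, 1257–1272.

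[8] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Lecture Notes in Statistics **169**. Springer, New York.

[9] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Stat.* **2**, 722–740.

[10] Masry, E. (1991). Multivariate probability density deconvolution for stationary random processes. *IEEE Trans. Inform. Theory* **37**, 1105–1115.

[11] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

[12] Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.* **10**, 855–859.

[13] Saavedra, A. and Cao, R. (1999). Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Process. Appl.* **80**, 129–155.

[14] Schick, A. and Wefelmeyer, W. (2007). Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.* **35**, 815–843.

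[15] Schick, A. and Wefelmeyer, W. (2008). Convergence rates in weighted $L_1$ spaces of kernel density estimators for linear processes. *ALEA* **4**, 117–129.
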